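\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}

\title[Covariance eigenvalues of $\beta$-Hermite ensembles]{The covariance eigenvalues of $\beta$-Hermite ensembles are bounded by their freezing limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the vector $X$ of the $N$ ordered particles of a $\beta$-Hermite ensemble with weight $e^{-x^2/2}$. As $\beta\to\infty$, its fluctuations around the scaled zeros of the Hermite polynomial $H_N$ become Gaussian, with covariance eigenvalues $1,1/2,\ldots,1/N$. We prove that these numbers are upper bounds at every temperature: for all $\beta\ge0$ and $j\le N$, the $j$-th largest eigenvalue of the covariance matrix of $X$ is at most $1/j$. For fixed $j$, this eigenvalue tends to $1/j$ as $N\to\infty$, uniformly in $\beta$. We also prove upper bounds, sharp in the freezing limit, for Laguerre ensembles in square root coordinates and for Jacobi ensembles in angular coordinates.
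\end{abstract}

\maketitle

\section{Introduction}

Each of the classical $\beta$-ensembles of $N\ge2$ ordered particles satisfies a freezing central limit theorem (FCLT), and in each case the spectrum of the limit covariance matrix is remarkably simple. We first list the ensembles together with these spectra.

\smallskip
(1) {\bf Hermite ensembles:} For $\beta=2k\ge0$, let $X_{k,N}$ have the density
\begin{equation}\label{density-A}
\rho_k(x):=c_k^A\,e^{-\|x\|_2^2/2}\prod_{i<j}(x_i-x_j)^{2k}
\end{equation}
on $C_N^A:=\{x\in\R^N:\ x_1\ge\ldots\ge x_N\}$. By Mehta's integral (see \cite{F}),
\begin{equation}\label{const-A}
c_k^A=\frac{N!}{(2\pi)^{N/2}}\prod_{l=1}^N\frac{\Gamma(1+k)}{\Gamma(1+lk)}.
\end{equation}
The case $k=0$ is that of an ordered standard normal sample. For $k\to\infty$, the centered vectors $X_{k,N}$ have a Gaussian limit with the covariance eigenvalues $1/j$, $j=1,\ldots,N$; see \cite{DE, V1, AV}.

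\smallskip
(2) {\bf Laguerre ensembles:} For $k=(k_1,k_2)$ with $k_1,k_2>0$, let $X^B_{k,N}$ have a density on $\{x_1\ge\ldots\ge x_N\ge0\}$ proportional to
\begin{equation}\label{density-B}
e^{-\|x\|_2^2/2}\prod_{i<j}(x_i^2-x_j^2)^{2k_2}\prod_{i=1}^Nx_i^{2k_1}.
\end{equation}
If $k_2\to\infty$ with $k_1/k_2$ fixed, then the centered vectors have a Gaussian limit with the covariance eigenvalues $1/(2j)$; see \cite{V1, AV}.

\smallskip
(3) {\bf Jacobi ensembles:} For $\kappa>0$ and $\alpha,\beta>-1$, let $X_{\alpha,\beta,\kappa;N}$ have a density on $\{-1\le x_1\le\ldots\le x_N\le1\}$ proportional to
\begin{equation}\label{density-J}
\prod_{i<j}(x_j-x_i)^\kappa\prod_{i=1}^N(1-x_i)^{\frac{(\alpha+1)\kappa-1}{2}}(1+x_i)^{\frac{(\beta+1)\kappa-1}{2}}.
\end{equation}
Applying $\arccos$ to each entry gives a vector $\Theta_{\alpha,\beta,\kappa;N}$ of angles. For $\kappa\to\infty$, the centered vectors $\sqrt\kappa\,\Theta_{\alpha,\beta,\kappa;N}$ have a Gaussian limit with the covariance eigenvalues $2/\bigl(j(2N+\alpha+\beta+1-j)\bigr)$. Up to a scaling of the angles, this is shown in \cite{HV}.

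\smallskip
In the Hermite case, Voit \cite{V2} used the eigenvalues $1,1/2,\ldots,1/N$ to estimate, for finite $k$, the distance between $X_{k,N}$ and the scaled zeros of the Hermite polynomial $H_N$. His proof compares (\ref{density-A}) with the limiting normal density, and this forces $k$ to be much larger than $N$. One may therefore ask what the frozen spectrum says about an ensemble which is far from frozen, for instance about the GUE or a normal sample.

We show that it is an upper bound, eigenvalue by eigenvalue, with no error term and for all values of the parameters; see Theorem \ref{main-A} for the Hermite case and Theorem \ref{main-BJ} for the other two. In the Hermite case we also prove lower bounds. They show that each bound $1/j$ is optimal at every fixed temperature as $N\to\infty$. To our knowledge, the earlier variance estimates for these ensembles are asymptotic, or contain unspecified constants, or are sharp only for the first eigenvalues. We compare them with our results in Section 2.

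The proof expands linear functions of the ordered particles in symmetric orthogonal polynomials. The number of these polynomials of degree at most $n$ grows like a partition function. The main point, Lemma \ref{closure}, is that $n$ linear conditions nevertheless suffice to make a linear function uncorrelated with all of them.

\section{Covariance bounds in the Hermite case}

Throughout this section, $N\ge2$, $k\ge0$, and $X=(X_1,\ldots,X_N):=X_{k,N}$. The eigenvalues of a symmetric matrix $M$ are denoted by $\lambda_1(M)\ge\ldots\ge\lambda_N(M)$, and $M\le M'$ means that $M'-M$ is positive semidefinite. We put
$$\lambda_j(k,N):=\lambda_j(\Cov(X_{k,N})).$$

We begin with two known results. Let ${\bf z}_N=(z_1,\ldots,z_N)\in C_N^A$ be the vector of the zeros of $H_N$, where the Hermite polynomials belong to the weight $e^{-x^2}$. The following FCLT is due to \cite{DE, V1}, and the eigenvalues are taken from \cite{AV}. It is not used in the proofs of this section.

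\begin{theorem}\label{fclt}
As $k\to\infty$, the vectors $X_{k,N}-\sqrt{2k}\,{\bf z}_N$ converge in distribution to $N(0,\Sigma_N)$, where
$$\langle\Sigma_N^{-1}y,y\rangle=\|y\|_2^2+\sum_{i<j}\frac{(y_i-y_j)^2}{(z_i-z_j)^2}.$$
Moreover, $\lambda_j(\Sigma_N)=1/j$ for $j=1,\ldots,N$.
\end{theorem}

Let $\cP_n$ be the space of symmetric polynomials in $N$ variables of degree at most $n$, regarded as a subspace of $L^2:=L^2(C_N^A,\rho_k\,dx)$. Put $\cH_0:=\cP_0$, and for $n\ge1$ let $\cH_n$ be the orthogonal complement of $\cP_{n-1}$ in $\cP_n$. The operator
$$L:=\Delta+\langle\nabla\ln\rho_k,\nabla\rangle=\Delta-\sum_{i=1}^Nx_i\partial_i+2k\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}$$
maps each $\cP_n$ into itself. The next lemma belongs to the theory of generalized Hermite polynomials \cite{La, BF}. We include the proof, because we need part (1) for functions $f$ which are not symmetric.

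\begin{lemma}\label{spectral}
\begin{enumerate}
\item[\rm(1)] For each polynomial $f$ and each symmetric polynomial $h$,
\begin{equation}\label{ibp}
\E\langle\nabla f(X),\nabla h(X)\rangle=-\E\bigl(f(X)\,Lh(X)\bigr).
\end{equation}
\item[\rm(2)] $Lh=-nh$ for $h\in\cH_n$, and $L^2=\bigoplus_{n\ge0}\cH_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector field $f\rho_k\nabla h$ is continuous on $C_N^A$ and decays rapidly. In the interior it has the integrable divergence $(\langle\nabla f,\nabla h\rangle+fLh)\rho_k$. Its normal component on the wall $x_i=x_{i+1}$ vanishes, since $\partial_ih=\partial_{i+1}h$ there. We obtain (1) from the divergence theorem on $\{x:\ x_i-x_{i+1}\ge\delta\text{ for all }i\}$ with $\delta\to0$.

The form of $L$ shows that $(L+n)\cP_n\subset\cP_{n-1}$, and by (1), $L$ is symmetric on $\cP_n$. For $h\in\cH_n$, the polynomial $(L+n)h$ thus lies in $\cP_{n-1}$ and is orthogonal to $\cP_{n-1}$, so it vanishes. Finally, the symmetric extension of $\rho_k$ to $\R^N$ has exponential moments. Hence the polynomials are dense in its $L^2$-space, and averaging over permutations completes the proof of (2).
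\end{proof}

We now introduce the moment vectors
$$m_s:=(\E X_1^s,\ldots,\E X_N^s)\in\R^N\qquad(s=0,1,2,\ldots)$$
and the spaces $U_n:=\spn(m_0,\ldots,m_{n-1})$, with $U_0:=\{0\}$. By a QR decomposition of the matrix with the columns $m_0,\ldots,m_{N-1}$, we choose an orthonormal basis $u_1,\ldots,u_N$ of $\R^N$ with
\begin{equation}\label{flag}
U_n\subset\spn(u_1,\ldots,u_n)\qquad(n=1,\ldots,N).
\end{equation}
Our main result is the following.

\begin{theorem}\label{main-A}
Let $N\ge2$ and $k\ge0$.
\begin{enumerate}
\item[\rm(1)] We have
\begin{equation}\label{loewner}
\Cov(X_{k,N})\le\sum_{j=1}^N\frac1j\,u_ju_j^T.
\end{equation}
In particular,
\begin{equation}\label{upper}
\lambda_j(k,N)\le\frac1j\qquad(j=1,\ldots,N),
\end{equation}
and equality holds in (\ref{upper}) if and only if $j=1$.
\item[\rm(2)] For $2\le j\le N$, with a constant $C_j$ depending only on $j$,
\begin{equation}\label{lower}
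\lambda_j(k,N)\ge\frac1j-C_j\,\frac{(\ln N)^{j-1}}{N(1+kN)}.
\end{equation}
\item[\rm(3)] If $k>0$, then
\begin{equation}\label{det}
\prod_{j=1}^N\bigl(j\,\lambda_j(k,N)\bigr)\ge\exp\Bigl(-\frac{N-1}{3k}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

By (\ref{lower}), the value $1/j$ is approached both for $k\to\infty$ with $N$ fixed and for $N\to\infty$ with arbitrary $k$. Part (3) concerns the rest of the spectrum. As all factors in (\ref{det}) are at most $1$, for each $\eta>0$ at most $(N-1)/(3k\eta)$ indices $j$ satisfy $\lambda_j(k,N)\le e^{-\eta}/j$.

The right hand side of (\ref{loewner}) has the form $O\Sigma_NO^T$ with an orthogonal matrix $O$ which depends on $k$ and $N$. This matrix cannot be omitted. Indeed, the first diagonal entry of $\Sigma_N$ has the order $N^{-1/3}$ by \cite{AHV, GK}, while for $k=0$ the variance of the sample maximum $X_1$ has the order $1/\ln N$.

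Here are some consequences. For the last one, let $(X(t))_{t\ge0}$ be the stationary Dyson Ornstein--Uhlenbeck process. This is the Markov process on $C_N^A$ with the one-time density $\rho_k$ whose transition operators act on $\cH_n$ as multiplication by $e^{-nt}$; see \cite{BF, RV}.

\begin{corollary}\label{corr-A}
Let $N\ge2$ and $k\ge0$.
\begin{enumerate}
\item[\rm(1)] The total variance satisfies
\begin{equation}\label{trace}
\sum_{i=1}^N\Var X_i<1+\frac12+\ldots+\frac1N\le1+\ln N.
\end{equation}
\item[\rm(2)] If $k>0$ and $\epsilon\ge\epsilon_0:=\sqrt{(1+\ln N)/(2k)}$, then
\begin{equation}\label{tail}
P\Bigl(\Bigl\|\frac{X_{k,N}-\E X_{k,N}}{\sqrt{2k}}\Bigr\|_2>\epsilon\Bigr)\le e^{-k(\epsilon-\epsilon_0)^2}.
\end{equation}
\item[\rm(3)] For $t\ge0$ and $j=1,\ldots,N$,
\begin{equation}\label{dynamic}
\lambda_j\bigl(\Cov(X(t)-X(0))\bigr)\le\frac{2(1-e^{-jt})}{j}.
\end{equation}
\end{enumerate}
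\end{corollary}

The right hand side of (\ref{dynamic}) is the exact value for the frozen dynamics, i.e., for the stationary solution of $dY=-\Sigma_N^{-1}Y\,dt+\sqrt2\,dB$.

Let us compare these statements with earlier work. The estimate in \cite{V2} has the same threshold $\epsilon_0$ as (\ref{tail}). It contains the term $\frac{32}{3}\epsilon^4kN^3$, and is thus informative only if $k$ is at least of order $N^3(\ln N)^2$. The sup-norm estimate of Dette and Imhof \cite{DI} holds without such a restriction, but it leads only to the order $N\ln N$ in (\ref{trace}). Both of these results are centered at $\sqrt{2k}\,{\bf z}_N$, whereas (\ref{tail}) is centered at the mean. We do not estimate the distance between the two centers here.

The optimal Poincar\'e inequality for (\ref{density-A}), for which we refer to Chafa\"\i\ and Lehec \cite{CL}, gives the case $j=1$ of (\ref{upper}), and hence the bound $N$ for the total variance. For $\beta=1,2$, the order $\ln N$ with an unspecified constant follows from the work of Dallaporta \cite{Da}. For general fixed $\beta>0$, Najnudel and Vir\'ag \cite{NV} proved logarithmic variance bounds for counting functions, and Bourgade, Mody, and Pain \cite{BMP} proved an optimal local law and a CLT for individual particles. Local laws for $\beta\to0$ are given in \cite{DLP}, and non-asymptotic bounds for gaps in \cite{Jo}.

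The numbers $1/j$ also have a history in the limit $N\to\infty$. For $k=0$, Stephens \cite{St} identified them as the asymptotic eigenvalues of the covariance matrix of normal order statistics. For fixed $k>0$, they are suggested by a linearization of Johansson's CLT \cite{J} for linear statistics. We have not found the inequalities (\ref{upper}) for general $j$ and finite $N$ in the literature, even for normal samples or the GUE.

Theorem \ref{main-A} suggests the conjecture that each $\lambda_j(k,N)$ is nondecreasing in $k$. Our method treats one value of $k$ at a time and does not decide this.

\medskip
We now come to the proofs. Each $h\in\cP_d$ is a polynomial of weighted degree at most $d$ in the power sums $p_l(x):=\sum_ix_i^l$, $l\ge1$. By the chain rule,
\begin{equation}\label{chain}
\partial_ih(x)=\sum_{l=0}^{d-1}g_l(x)\,x_i^l\qquad\text{with }g_l\in\cP_{d-1-l}\text{ independent of }i.
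\end{equation}
The next lemma removes the symmetric factors $g_l$ under the expectation. It is an iteration of loop equations as used in \cite{J}. A related mechanism is behind the Virasoro constraints for gap probabilities of Adler and van Moerbeke \cite{AvM}.

\begin{lemma}\label{closure}
For all integers $d,s\ge0$ and all $g\in\cP_d$,
\begin{equation}\label{closure-1}
\bigl(\E(g(X)X_i^s)\bigr)_{i=1,\ldots,N}\in U_{d+s+1}.
\end{equation}
Consequently, $\E\nabla h(X)\in U_n$ for all $h\in\cP_n$.
\end{lemma}

\begin{proof}
We prove (\ref{closure-1}) by induction on $d$, simultaneously for all $s$. The case $d=0$ is clear. Let $d\ge1$. By Lemma \ref{spectral}(2) there is $h\in\cP_d$ with $g=\E g(X)-Lh$. We apply (\ref{ibp}) with $f(x)=x_i^s$ and insert (\ref{chain}). This gives
$$\E(g(X)X_i^s)=\E g(X)\cdot\E X_i^s+s\sum_{l=0}^{d-1}\E\bigl(g_l(X)X_i^{s-1+l}\bigr),$$
where the sum is absent for $s=0$. We read this as an identity between vectors indexed by $i$. The first term on the right is a multiple of $m_s$. Since $g_l\in\cP_{d-1-l}$ does not depend on $i$, each term of the sum lies in $U_{d+s-1}$ by the induction hypothesis. This proves (\ref{closure-1}). The last statement follows from (\ref{chain}) and (\ref{closure-1}).
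\end{proof}

\begin{proof}[Proof of Theorem \ref{main-A}(1)]
Fix $a\in\R^N$, put $f(x):=\langle a,x\rangle$, and let $f_n$ be the orthogonal projection of $f\in L^2$ onto $\cH_n$. We write $\|\cdot\|$ for the norm of $L^2$, so that
$$\langle\Cov(X)a,a\rangle=\Var f(X)=\sum_{n\ge1}\|f_n\|^2.$$
Put $a_l:=\langle a,u_l\rangle$ for $l\le N$ and $a_l:=0$ for $l>N$.

For $n\ge1$ consider $g:=f_1+\ldots+f_n\in\cP_n$. By Lemma \ref{spectral},
\begin{equation}\label{Sn}
S_n:=\sum_{l=1}^nl\,\|f_l\|^2=\E\|\nabla g(X)\|_2^2=\E\langle\nabla f(X),\nabla g(X)\rangle=\langle a,\E\nabla g(X)\rangle.
\end{equation}
By Lemma \ref{closure} and (\ref{flag}), the vector $\E\nabla g(X)$ lies in the span of the $u_l$ with $l\le\min(n,N)$. By Jensen's inequality and (\ref{Sn}), its length is at most $\sqrt{S_n}$. Hence $S_n\le(a_1^2+\ldots+a_n^2)^{1/2}\sqrt{S_n}$, that is,
\begin{equation}\label{partial-sums}
\sum_{l=1}^nl\,\|f_l\|^2\le\sum_{l=1}^na_l^2\qquad\text{for all }n\ge1.
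\end{equation}
Summation by parts now shows that for each nonincreasing sequence $w_1\ge w_2\ge\ldots\ge0$,
\begin{equation}\label{weighted}
\sum_{l\ge1}w_l\,l\,\|f_l\|^2\le\sum_{l=1}^Nw_l\,\langle a,u_l\rangle^2.
\end{equation}
The choice $w_l=1/l$ yields (\ref{loewner}), and (\ref{upper}) follows from the min-max principle.

It remains to discuss equality. As $Lp_1=-p_1$, (\ref{ibp}) gives $\E p_1(X)=0$ and $\Var p_1(X)=N$. Thus $\lambda_1(k,N)=1$. Conversely, assume that $\lambda_j(k,N)=1/j$. By the min-max principle there is a unit vector $a\perp u_1,\ldots,u_{j-1}$ with $\Var f(X)\ge1/j$. By (\ref{partial-sums}), $f_1=\ldots=f_{j-1}=0$ and $\sum_{l\ge j}l\|f_l\|^2\le1$. Therefore $f_l=0$ for $l>j$, and $f-\E f(X)$ is a nonzero element of $\cH_j$. Such an element is a polynomial of degree exactly $j$. Since $f$ is linear, $j=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corr-A}]
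We obtain (\ref{trace}) by summing (\ref{upper}). Next, the Hessian of $-\ln\rho_k$ is at least the identity on the interior of the convex set $C_N^A$. Hence each $1$-Lipschitz function $F$ satisfies $P(F(X)>\E F(X)+r)\le e^{-r^2/2}$ for $r\ge0$; see \cite{CL}. For $F(x)=\|x-\E X\|_2$ we have $\E F(X)\le\sqrt{1+\ln N}$ by (\ref{trace}), and (\ref{tail}) follows. Finally, with $f$ as above,
$$\E\langle a,X(t)-X(0)\rangle^2=2\sum_{l\ge1}(1-e^{-lt})\|f_l\|^2.$$
So (\ref{dynamic}) follows from (\ref{weighted}) with the nonincreasing weights $w_l=2(1-e^{-lt})/l$.
\end{proof}

For the lower bounds we put $\sigma^2:=1+k(N-1)$ and $\psi:=\Gamma'/\Gamma$. Differentiating Mehta's integral with respect to $k$ (from the right if $k=0$), we get
\begin{equation}\label{log-discr}
\E\sum_{i<i'}\ln(X_i-X_{i'})^2=-\partial_k\ln c_k^A=\sum_{l=1}^N\bigl(l\,\psi(1+lk)-\psi(1+k)\bigr).
\end{equation}

\begin{lemma}\label{moments}
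\begin{enumerate}
\item[\rm(1)] $\E p_{2s}(X)\le N\,(2s-1)!!\,\sigma^{2s}$ for $s\ge1$, with equality for $s=1$. Moreover, $|\E X_i|\le\sigma\sqrt{2\ln(2N)}$ for all $i$.
\item[\rm(2)] For $2\le j\le N$ there is $b_j>0$, depending only on $j$, such that for all real polynomials $q(t)=\sum_{r=0}^{j-1}q_rt^r$,
$$\E\sum_{i=1}^Nq(X_i/\sigma)^2\ge b_j\,N\sum_{r=0}^{j-1}q_r^2.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $p_0:=N$. The identity $\E Lp_{2s}(X)=0$ reads
$$\E p_{2s}(X)=(2s-1)\,\E p_{2s-2}(X)+2k\,\E\sum_{i<i'}\frac{X_i^{2s-1}-X_{i'}^{2s-1}}{X_i-X_{i'}}.$$
Each quotient is the mean value of the convex function $(2s-1)t^{2s-2}$ over $[X_{i'},X_i]$, and is thus at most $(2s-1)(X_i^{2s-2}+X_{i'}^{2s-2})/2$. Hence $\E p_{2s}(X)\le(2s-1)\sigma^2\,\E p_{2s-2}(X)$, with equality for $s=1$. This gives the moment bounds. They imply that for $t>0$,
$$\tfrac12e^{t|\E X_i|}\le\E\cosh(tX_i)\le\sum_{s\ge0}\frac{t^{2s}\,\E p_{2s}(X)}{(2s)!}\le Ne^{t^2\sigma^2/2}.$$
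We conclude by taking $t=\sqrt{2\ln(2N)}/\sigma$.

(2) We have to bound the smallest eigenvalue of $\E M$ from below, where
$$M:=\Bigl(\frac1N\sum_{i=1}^N(X_i/\sigma)^{r+s}\Bigr)_{r,s=0,\ldots,j-1}.$$
By the Cauchy--Binet formula,
$$\det M=N^{-j}\sum_{I\subset\{1,\ldots,N\},\,|I|=j}\ \prod_{i,i'\in I,\ i<i'}\frac{(X_i-X_{i'})^2}{\sigma^2}.$$
The inequality between the arithmetic and geometric means and $\binom Nj\ge(N/j)^j$ lead to
\begin{equation}\label{logdet}
\ln\det M\ge-j\ln j+\binom j2\binom N2^{-1}\sum_{i<i'}\ln\frac{(X_i-X_{i'})^2}{\sigma^2}.
\end{equation}
We now use that $\psi$ is increasing with $\psi(y)\ge\ln y-1$ for $y\ge1$, that $1+lk\ge l\sigma^2/N$, and that $(l-1)\ln(N/l)\le N-l$. This shows that the right hand side of (\ref{log-discr}) is at least
$$\sum_{l=1}^N(l-1)\,\psi(1+lk)\ge\sum_{l=1}^N(l-1)\Bigl(\ln\sigma^2-1-\ln\frac Nl\Bigr)\ge\binom N2(\ln\sigma^2-2).$$
As $\ln\det$ is concave, (\ref{logdet}) yields
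$$\ln\det\E M\ge\E\ln\det M\ge-j\ln j-j(j-1).$$
On the other hand, by (1), the trace of $\E M$ is bounded by a constant depending only on $j$. The two bounds together imply the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-A}(2)]
Let $q\ne0$ be a polynomial of degree at most $j-1$, and put
$$F:=\bigl(q(X_i/\sigma)\bigr)_{i=1,\ldots,N},\qquad a:=\E F,\qquad\delta(q):=\frac{\sum_i\Var F_i}{\E\|F\|_2^2}=1-\frac{\|a\|_2^2}{\E\|F\|_2^2}.$$
Then $F=\nabla h(X)$ for some $h\in\cP_j$. Let $f(x)=\langle a,x\rangle$ and $g=f_1+\ldots+f_j$ as before. Since $Lh\in\cH_1\oplus\ldots\oplus\cH_j$, we obtain from (\ref{ibp}) and (\ref{Sn}) that
$$\|a\|_2^2=\E\langle\nabla f(X),\nabla h(X)\rangle=\E\langle\nabla g(X),\nabla h(X)\rangle\le\bigl(S_j\cdot\E\|F\|_2^2\bigr)^{1/2}.$$
With $S_j\le j\Var f(X)$ this gives
$$\langle\Cov(X)a,a\rangle\ge\frac{1-\delta(q)}{j}\,\|a\|_2^2.$$
Let $\delta:=\sup_q\delta(q)$. If $\delta<1$, then the linear map $q\mapsto a$ is injective, so its range has dimension $j$. The min-max principle then yields
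\begin{equation}\label{lower-delta}
\lambda_j(k,N)\ge(1-\delta)/j.
\end{equation}
For $\delta=1$ this is trivial.

To estimate $\delta$, we assume that $\sum_rq_r^2=1$, and we denote constants which depend only on $j$ by $C$. By Taylor's formula,
$$F_i-q(\E X_i/\sigma)=\sum_{r=1}^{j-1}\frac{q^{(r)}(\E X_i/\sigma)}{r!\,\sigma^r}\,(X_i-\E X_i)^r.$$
Here $\sigma\ge1$, and $|q^{(r)}(\E X_i/\sigma)|^2\le C(\ln N)^{j-2}$ by Lemma \ref{moments}(1). As $\rho_k$ is log-concave, so is the density of $X_i$ by Pr\'ekopa's theorem. The comparison of moments for log-concave laws (Borell's lemma; see \cite{BGVV}) and $\Var X_i\le\lambda_1(k,N)=1$ thus give
$$\E(X_i-\E X_i)^{2r}\le C(\Var X_i)^r\le C\Var X_i\qquad(1\le r\le j-1).$$
Together with (\ref{trace}), this shows that
$$\sum_{i=1}^N\Var F_i\le\frac{C(\ln N)^{j-2}}{\sigma^2}\sum_{i=1}^N\Var X_i\le\frac{C(\ln N)^{j-1}}{\sigma^2}.$$
By Lemma \ref{moments}(2), $\E\|F\|_2^2\ge b_jN$. As $\sigma^2\ge(1+kN)/2$, (\ref{lower}) now follows from (\ref{lower-delta}).
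\end{proof}

\begin{proof}[Proof of Theorem \ref{main-A}(3)]
Among all laws with a given covariance matrix, the normal law has the largest entropy. Hence
\begin{equation}\label{max-entropy}
-\E\ln\rho_k(X)\le\frac N2\ln(2\pi e)+\frac12\sum_{j=1}^N\ln\lambda_j(k,N).
\end{equation}
Put $G(x):=\ln\Gamma(1+x)-x\psi(1+x)$. By (\ref{const-A}), (\ref{log-discr}), and $\E\|X\|_2^2=N\sigma^2$,
$$-\E\ln\rho_k(X)=\frac N2\ln(2\pi e)+k\binom N2-\ln N!+\sum_{l=2}^N\bigl(G(lk)-G(k)\bigr).$$
Binet's second formula (Section 12.32 of \cite{WW}) states that for $x>0$,
$$\ln\Gamma(1+x)=x\ln x-x+\tfrac12\ln(2\pi x)+R(x),\qquad R(x)=2\int_0^\infty\frac{\arctan(t/x)}{e^{2\pi t}-1}\,dt.$$
As $\int_0^\infty t(e^{2\pi t}-1)^{-1}dt=1/24$, both $R(x)$ and $-xR'(x)$ lie between $0$ and $1/(12x)$. Therefore
$$G(x)=\tfrac12\ln(2\pi x)-x-\tfrac12+\tau(x)\qquad\text{with}\qquad0\le\tau(x)\le\frac1{6x},$$
and thus
\begin{align*}
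-\E\ln\rho_k(X)&=\frac N2\ln(2\pi e)-\frac12\ln N!+\sum_{l=2}^N\bigl(\tau(lk)-\tau(k)\bigr)\\
&\ge\frac N2\ln(2\pi e)-\frac12\ln N!-\frac{N-1}{6k}.
\end{align*}
This and (\ref{max-entropy}) prove (\ref{det}).
\end{proof}

\section{Covariance bounds in the Laguerre and Jacobi cases}

The upper bound (\ref{upper}) has the following counterpart for the other two ensembles.

\begin{theorem}\label{main-BJ}
Let $N\ge2$ and $1\le j\le N$.
\begin{enumerate}
\item[\rm(1)] For all $k_1,k_2>0$,
\begin{equation}\label{upper-B}
\lambda_j\bigl(\Cov(X^B_{k,N})\bigr)\le\frac1{2j}.
\end{equation}
\item[\rm(2)] For all $\kappa>0$ and $\alpha,\beta>-1$,
\begin{equation}\label{upper-J}
\lambda_j\bigl(\Cov(\Theta_{\alpha,\beta,\kappa;N})\bigr)\le\frac{1}{j+\frac\kappa2\,j\,(2N+\alpha+\beta+1-j)}.
\end{equation}
\end{enumerate}
In both cases, for fixed $N$, the quotient of the two sides tends to $1$ in the freezing limit described in the introduction.
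\end{theorem}

\begin{proof}
We treat both cases together. Let $\Xi$ be the vector $X^B_{k,N}$ or $\Theta_{\alpha,\beta,\kappa;N}$, let $\rho$ be its density, and let $1/d_j$ be the right hand side of (\ref{upper-B}) or (\ref{upper-J}) respectively. We put
$$y(\xi):=\xi^2,\quad A(y):=4y\qquad\text{or}\qquad y(\xi):=\cos\xi,\quad A(y):=1-y^2.$$
In both cases $A$ has degree at most $2$, and
\begin{equation}\label{ode}
(y')^2=A(y),\qquad y''=A'(y)/2.
\end{equation}
We write $y_i:=y(\xi_i)$. In the Jacobi case, (\ref{density-J}) shows that $\rho$ is proportional to
$$\prod_{i<l}(y_l-y_i)^\kappa\prod_{i=1}^N(1-y_i)^{(\alpha+1)\kappa/2}(1+y_i)^{(\beta+1)\kappa/2}.$$
Now let $\cP_n$ be the space of symmetric polynomials in $y_1,\ldots,y_N$ of degree at most $n$, and define $\cH_n\subset L^2(\rho\,d\xi)$ as before. These spaces span $L^2(\rho\,d\xi)$. In the Laguerre case this follows as in Lemma \ref{spectral}, by averaging over permutations and sign changes. In the Jacobi case it follows from the Stone--Weierstrass theorem.

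\smallskip
\emph{Step 1: The spectrum.} Let $L:=\Delta+\langle\nabla\ln\rho,\nabla\rangle$, where $\Delta$ and $\nabla$ refer to $\xi$. With $D_i:=\partial/\partial y_i$ we have
$$L=\sum_{i=1}^N\bigl(A(y_i)D_i^2+B(y_i)D_i\bigr)+\gamma\sum_{i<l}\frac{A(y_i)D_i-A(y_l)D_l}{y_i-y_l},$$
where $\gamma=2k_2$ and $B(y)=2+4k_1-2y$ in the Laguerre case, and
$$\gamma=\kappa,\qquad B(y)=\frac\kappa2(\beta-\alpha)-\Bigl(1+\frac\kappa2(\alpha+\beta+2)\Bigr)y$$
in the Jacobi case. Thus $L\cP_n\subset\cP_n$. The density $\rho$ is continuous and vanishes on the boundary of its support. As in Lemma \ref{spectral} we therefore get
\begin{equation}\label{ibp-2}
\E\langle\nabla f(\Xi),\nabla h(\Xi)\rangle=-\E\bigl(f(\Xi)\,Lh(\Xi)\bigr)
\end{equation}
for $h\in\cP_n$ and all smooth $f$ on $\R^N$ such that $f$ and $\nabla f$ have polynomial growth. In particular, $L$ is symmetric on $\cP_n$ and preserves $\cH_n$, and its eigenvalues on $\cH_n$ are those on $\cP_n/\cP_{n-1}$. We claim that
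\begin{equation}\label{gap}
-L\ge d_j\quad\text{on }\cH_n\qquad\text{for }1\le j\le N\text{ and }n\ge j.
\end{equation}

In the Laguerre case, $-L=2n$ on $\cP_n/\cP_{n-1}$, and (\ref{gap}) is clear. In the Jacobi case, $-L$ acts on this quotient as
$$\sum_{i=1}^N(y_iD_i)^2+\frac\kappa2(\alpha+\beta+2)\sum_{i=1}^Ny_iD_i+\kappa\sum_{i<l}\frac{y_i^2D_i-y_l^2D_l}{y_i-y_l}.$$
This operator is triangular with respect to the dominance order in the basis of the monomial symmetric polynomials; see \cite{BF}. Its diagonal entry for a partition $\nu_1\ge\ldots\ge\nu_N\ge0$ of $n$ is
$$\sum_{i=1}^N\nu_i^2+\sum_{i=1}^Nc_i\nu_i\qquad\text{with}\qquad c_i:=\frac\kappa2(2N-2i+\alpha+\beta+2).$$
For $n\ge j$ we have $\sum_i\nu_i^2\ge j$, and $\nu_1+\ldots+\nu_i\ge\min(i,j)$ for all $i$. As $c_1>\ldots>c_N>0$, summation by parts shows that the entry is at least $j+c_1+\ldots+c_j=d_j$. This proves (\ref{gap}). In particular, $L$ is invertible on $\cH_n$ for $n\ge1$.

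\smallskip
\emph{Step 2: The analogue of Lemma \ref{closure}.} Put $\phi_s:=y'\cdot y^s$, and let $U_n$ be spanned by the $n$ vectors $(\E\phi_s(\Xi_i))_{i=1,\ldots,N}$ with $0\le s<n$. We show by induction on $d$ that for $g\in\cP_d$ and $s\ge0$,
\begin{equation}\label{closure-2}
\bigl(\E(g(\Xi)\phi_s(\Xi_i))\bigr)_{i=1,\ldots,N}\in U_{d+s+1}.
\end{equation}
This is clear for $d=0$. For $d\ge1$ we write $g=\E g(\Xi)-Lh$ with $h\in\cP_d$. By (\ref{chain}), applied in the variables $y_i$,
\begin{equation}\label{chain-2}
\frac{\partial h}{\partial\xi_i}=\sum_{l=0}^{d-1}g_l\cdot\phi_l(\xi_i)\qquad\text{with }g_l\in\cP_{d-1-l}\text{ independent of }i.
\end{equation}
Hence, by (\ref{ibp-2}),
$$\E\bigl(g(\Xi)\phi_s(\Xi_i)\bigr)=\E g(\Xi)\cdot\E\phi_s(\Xi_i)+\sum_{l=0}^{d-1}\E\bigl(g_l(\Xi)\,(\phi_s'\phi_l)(\Xi_i)\bigr).$$
By (\ref{ode}),
$$\phi_s'\phi_l=y'\cdot y^l\bigl(\tfrac12A'(y)y^s+sA(y)y^{s-1}\bigr),$$
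which is a linear combination of $\phi_0,\ldots,\phi_{s+l+1}$. As $(d-1-l)+(s+l+1)=d+s$, the induction hypothesis gives (\ref{closure-2}). By (\ref{chain-2}) and (\ref{closure-2}), $\E\nabla h(\Xi)\in U_n$ for all $h\in\cP_n$.

\smallskip
\emph{Step 3: The upper bounds.} Let $a\perp U_{j-1}$ and $f(\xi):=\langle a,\xi\rangle$, and let $f_n$ be the projection of $f$ onto $\cH_n$. By Step 2 and (\ref{ibp-2}), $f$ is orthogonal to $L\cP_{j-1}=\cH_1\oplus\ldots\oplus\cH_{j-1}$. For $n\ge j$ and $g:=f_j+\ldots+f_n$, we obtain from (\ref{gap}) and (\ref{ibp-2}) that
$$d_j\sum_{l=j}^n\|f_l\|^2\le\E\|\nabla g(\Xi)\|_2^2=\E\langle a,\nabla g(\Xi)\rangle.$$
The equality here and the Cauchy--Schwarz inequality give $\E\|\nabla g(\Xi)\|_2^2\le\|a\|_2^2$. For $n\to\infty$ we arrive at $\Var f(\Xi)\le\|a\|_2^2/d_j$. As $\dim U_{j-1}\le j-1$, the min-max principle yields (\ref{upper-B}) and (\ref{upper-J}).

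\smallskip
\emph{Step 4: Sharpness.} Put $Y:=\Xi$ in the Laguerre case and $Y:=\sqrt\kappa\,\Xi$ in the Jacobi case, and let $\Sigma$ be the limit covariance matrix in the corresponding FCLT. By Step 3, the matrices $\Cov(Y)$ stay bounded in the freezing limit. If $Y'$ is an independent copy of $Y$, then $Y-Y'$ tends to $N(0,2\Sigma)$ in distribution, and $\langle\Cov(Y)a,a\rangle=\frac12\E\langle a,Y-Y'\rangle^2$. By Fatou's lemma, each limit point $\Sigma'$ of $\Cov(Y)$ satisfies $\Sigma'\ge\Sigma$, and hence $\lambda_j(\Sigma')\ge\lambda_j(\Sigma)$. On the other hand, the upper bounds for $\lambda_j(\Cov(Y))$ from Step 3 converge to the values $\lambda_j(\Sigma)$ listed in the introduction. This completes the proof.
\end{proof}

\end{document}
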